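\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\tx}{\mathsf{x}}
\newcommand{\ty}{\mathsf{y}}

\title{Separating planar points by $k$ axis-parallel lines in time $k^{o(k)}$}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Design and analysis of algorithms}
\keywords{point separation, discretization, parameterized algorithms, exponential time}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
The \emph{point separation problem} asks whether $k$ horizontal and vertical lines can put $n$ given points of the plane into distinct cells. A positive instance has $\fO(k^2)$ points, so exhaustive search takes time $2^{\fO(k\log k)}$. To our knowledge, no better order of growth of the exponent was known.

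We give a deterministic algorithm with running time $2^{\fO(k\log k\cdot \log\log\log k/\log\log k)}+n^{\fO(1)}$, and we limit further improvement by two reductions. First, a $k^{o(k)}$ algorithm in three dimensions would yield one for $k\times k$ Clique. Second, every binary constraint satisfaction problem with $\nu$ variables and domain size $2^{\log^{\delta}\nu}$, for fixed $\delta<1$, reduces in time $2^{\fO(k)}$ to planar instances with only $k=\nu(\log\nu)^{o(1)}$ lines. Saving a factor $\log^{\varepsilon}k$ in the exponent would thus give a similar saving for all these problems, and in particular would contradict the Exponential Time Hypothesis (ETH). We also observe that point separation and optimal discretization are solvable in time subexponential in $n$ if and only if ETH fails.
\end{abstract}

\section{Introduction}

We study the exact complexity of a basic geometric partitioning task. In \emph{point separation}, the input is a set $P$ of $n$ points in the plane and an integer $k$. The goal is to draw at most $k$ axis-parallel lines, none through a point of $P$, so that no two points share a cell.

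C\u{a}linescu, Dumitrescu, Karloff, and Wan~\cite{CDKW} proved that the problem is NP-hard and APX-hard, and gave a $2$-approximation. In the two-colored version, \emph{optimal discretization}, only points of different colors must be separated. That version models the rounding of numerical features in machine learning. Confirming a conjecture of Bonnet, Giannopoulos, and Lampis~\cite{BGL}, Kratsch, Masa\v{r}\'{i}k, Muzi, Pilipczuk, and Sorge~\cite{KMMPS} showed it to be fixed-parameter tractable, with running time $2^{\fO(k^2\log k)}n^{\fO(1)}$. Recently, Kozma and Tan~\cite{KT} improved on exhaustive search in terms of $n$, reaching $\fO(1.9602^n)$ for optimal discretization and $\fO(1.8899^n)$ for point separation.

In terms of $k$, the bound for point separation recorded in~\cite{KT} is still that of exhaustive search. If $n>(k+1)^2$, there are too few cells. Otherwise there are $\fO(k^2)$ essentially different lines, and all choices can be tried in time $2^{\fO(k\log k)}$. A bound of the form $c^n$ competes with this only when $n=\fO(k\log k)$, whereas $n$ may be quadratic in $k$.

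Our main result is that the exponent $k\log k$ can be beaten. (Logarithms are binary, and all algorithms are deterministic.)

\begin{theorem}\label{thm:alg}
Point separation can be solved in polynomial space and in time
\[2^{\fO\left(k\log k\cdot\frac{\log\log\log k}{\log\log k}\right)}+n^{\fO(1)} ~=~ k^{o(k)}+n^{\fO(1)}.\]
\end{theorem}

The standard obstacle to such a result is the problem \emph{$k\times k$ Clique} of Lokshtanov, Marx, and Saurabh~\cite{LMS}: given a graph on $[k]\times[k]$, find a clique with one vertex in each row. This obstacle appears as soon as we leave the plane.

\begin{theorem}\label{thm:3d}
If separating $n$ points of $\mathbb{R}^3$ by $k$ axis-parallel planes can be decided in time $k^{o(k)}n^{\fO(1)}$, then $k\times k$ Clique can be solved in time $k^{o(k)}$.
\end{theorem}

Many running times of the form $k^{\fO(k)}$ have eventually been reduced to $2^{\fO(k)}$ (see~\cite{LMS} for examples), and Theorem~\ref{thm:alg} might suggest the same outcome here. Our next result is evidence against this. A \emph{binary CSP} consists of $\nu$ variables over a domain of size $D$ and, for every two variables, an arbitrary list of forbidden pairs of values. Exhaustive search solves it in about $D^\nu$ steps. We show that $(\log D)^{o(1)}$ lines per variable suffice to simulate it when $\nu$ is large.

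\begin{theorem}\label{thm:csp}
There is a constant $c$ such that the following holds for $D\ge4$ and $g=2^{c\sqrt{\log\log D}}$. Given a binary CSP with $\nu$ variables and domain size $D$, let $k=g\nu+D^g$. In time $2^{\fO(k)}$ one can list planar point separation instances, each with budget at most $k$, such that the CSP is satisfiable if and only if one of them is positive.
\end{theorem}

\begin{corollary}\label{cor:csp}
Suppose point separation can be solved in time $2^{\fO(k\log^{\theta}k)}n^{\fO(1)}$ for some $0\le\theta<1$. Then for every $\delta<1$, binary CSPs with $D\le 2^{\log^\delta\nu}$ can be solved in time $2^{\nu(\log\nu)^{\theta+o(1)}}$, and ETH fails.
\end{corollary}

Finally, Kozma and Tan left open whether subexponential time in $n$ is possible. Call a problem \emph{subexponential} if it has an $\fO(2^{\varepsilon n})$-time algorithm for every $\varepsilon>0$. ETH states that $3$-SAT on $n$ variables is not subexponential~\cite{IPZ}. Standard arguments show that the two questions are the same.

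\begin{theorem}\label{thm:n}
Each of point separation and optimal discretization is subexponential in the number of points if and only if ETH fails.
\end{theorem}

Under ETH, Theorem~\ref{thm:alg} and Corollary~\ref{cor:csp} say that the exponent for point separation can be made $o(k\log k)$, but not $k\log^{1-\varepsilon}k$. However, recent preprints report algorithms that are incompatible with ETH (e.g.,~\cite{After}), and lower bounds are being rebuilt on other assumptions, including the hardness of $k\times k$ Clique; see~\cite{Molter}. We therefore state all hardness results as reductions, which hold regardless of ETH. The first conclusion of Corollary~\ref{cor:csp} concerns arbitrary constraints over large domains, and we do not know how to derive it from the failure of ETH alone. Nor do we know whether it implies a $k^{o(k)}$ algorithm for $k\times k$ Clique.

\subparagraph{Further related work.}
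Point separation is a special case of rectangle stabbing, which is $W[1]$-hard~\cite{Dom}; see~\cite{Chu} for its parameterized approximation. Har-Peled and Jones~\cite{HJ} study separation by lines of arbitrary slopes. Traxler~\cite{Traxler} relates the complexity of binary CSPs over large domains to ETH. Viewing the solution lines as variables with threshold constraints, as our reductions do, is central to the algorithms of~\cite{BGL,KMMPS}.

\subparagraph{Overview of our approach.}
The algorithm guesses a vanishing fraction of the solution lines exactly. For every other line it keeps an upper bound on the position, and it lowers these bounds whenever two points share a cell. We always try first to shrink the strip that is currently being inserted. An older strip then shrinks only because of two points that lie in a common strip of the true solution. Guessing a random sample of the true strips makes such events rare, in the spirit of $\varepsilon$-nets~\cite{HW} and Clarkson's sampling~\cite{Clarkson}. The course of the algorithm depends on the sample, which would normally spoil the analysis. We avoid this by rounding, so that each line visits only $\fO(\log k)$ positions that are fixed in advance.

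For the reductions, the difficulty in the plane is that one column and one row have room for only one constraint. A third dimension removes this restriction. In the plane, we let each group of lines fix its position digit by digit, meeting new partners along a butterfly-like network. A recursion reminiscent of Bennett's checkpointing~\cite{Bennett} lets the same lines be reused for many digits.

\section{Algorithm for point separation}\label{sec:alg}

We may assume that $n\le(k+1)^2$ and that $k$ exceeds a suitable constant. Replacing coordinates by ranks, we have $P\subseteq\{1,\dots,W\}^2$, where $W=2^b$ and $b=\fO(\log k)$. Points may share coordinates. A line at \emph{position} $x\in\{0,\dots,W\}$ is drawn at coordinate $x+1/2$.

Suppose that the instance is positive, and fix a solution, called the \emph{target}. Allowing repeated positions and adding four boundary lines, we write it as
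\[0=x_0\le x_1\le\dots\le x_{v+1}=W,\qquad 0=y_0\le y_1\le\dots\le y_{h+1}=W,\qquad v+h=k.\]
We identify lines with their indices. \emph{Column} $i$, for $1\le i\le v+1$, has vertical line $i-1$ as its \emph{start line} and vertical line $i$ as its \emph{end line}. Its \emph{successor} is column $i+1$. \emph{Rows} are defined likewise, and a \emph{strip} is a column or a row. Definitions and arguments given for one orientation apply equally to the other.

\subparagraph{Exposed lines.}
Let $L\ge1$ be an integer chosen later, and put $Q=\lceil L\ln(L(b+2))\rceil$. A line is \emph{regular} if its index is divisible by $L$ or it is a boundary line. Let $i^+$ be the first regular index with $i^+\ge i$. The \emph{candidate positions} of vertical line $i$ are
\[R_i=\{x_{i^+}\}\cup\{2^t\lceil x_i/2^t\rceil : 0\le t\le b\}.\]
Row $j$ is \emph{crowded} in an interval $C$ if $C\times(y_{j-1},y_j]$ contains at least two points. These notions depend only on the input and the target.

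\begin{lemma}\label{lem:net}
There is a set $E$ of at most $4(k+2)/L+4$ lines, including all regular lines, with the following property. Let $s$ be a strip whose end line is not in $E$, let $\alpha$ be a candidate position of its start line, and let $\beta$ be any integer. If at least $Q$ strips perpendicular to $s$ are crowded in $(\alpha,\beta]$, then one of them has both of its lines in $E$.
\end{lemma}
\begin{proof}
Sample each strip independently with probability $1/L$. Fix $s$ and $\alpha$. As $\beta$ grows, perpendicular strips become crowded in $(\alpha,\beta]$ and remain so. Order them by the time at which this happens, breaking ties by index. Say that $s$ \emph{fails} at $\alpha$ if this list has at least $Q$ members and none of the first $Q$ is sampled. This has probability at most $e^{-Q/L}$. There are at most $b+2$ choices of $\alpha$, so $s$ fails somewhere with probability at most $1/L$.

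Let $E$ consist of the regular lines, both lines of every sampled strip, and the end line of every failing strip. This set always has the stated property. Its expected size is at most $k/L+4+3(k+2)/L$.
\end{proof}

The lines in $E$ are \emph{exposed}. The algorithm guesses $v$, the set $E$, and the target positions of the exposed lines. Until the analysis of the running time, we follow the branch in which all guesses are correct.

\subparagraph{Cutting a strip.}
Every vertical line $i$ has a current position $u_i$. Initially $u_i=x_i$ if the line is exposed, and $u_i=x_{i^+}$ otherwise. We maintain
\begin{equation}\label{eq:inv}
x_i\le u_i\le x_{i^+}\qquad\text{and}\qquad u_i\in R_i.
\end{equation}
The \emph{current interval} of column $s=i$ is $C_s=(u_{i-1},u_i]$. The positions need not remain sorted, so current intervals may be empty or overlap.

Let $p,p'$ be points with $p.x,p'.x\in C_s$, and let $\beta=\max\{p.x,p'.x\}$. To \emph{cut} $s$ at $\{p,p'\}$, we guess an integer $t\in\{0,\dots,b\}$ and set $u_i\leftarrow 2^t\lfloor(\beta-1)/2^t\rfloor$. The new position is smaller than $\beta$, so at least one of the two points leaves the strip.

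\begin{lemma}\label{lem:cut}
If a vertical line of the target separates $p$ and $p'$, then line $i$ is not exposed, and some choice of $t$ preserves~\eqref{eq:inv}.
\end{lemma}
\begin{proof}
Both points have $x$-coordinate greater than $u_{i-1}\ge x_{i-1}$. The separating line thus has index at least $i$, and $x_i\le\beta-1<u_i$. An exposed line starts at its target position and by~\eqref{eq:inv} stays there, so line $i$ is not exposed.

Take the largest $t\le b$ such that $[x_i,\beta-1]$ contains a multiple of $2^t$. This multiple is unique. For $t<b$, one of two consecutive multiples would be divisible by $2^{t+1}$, and for $t=b$ we use $\beta-1<W$. Hence $2^t\lfloor(\beta-1)/2^t\rfloor=2^t\lceil x_i/2^t\rceil$, which lies in $R_i$ and in $[x_i,u_i)$.
\end{proof}

\subparagraph{The algorithm.}
A \emph{conflict} between a column $s$ and a row $s'$ is a pair of points in $C_s\times C_{s'}$. Algorithm~\ref{alg:main} maintains a set of \emph{settled} strips that have no conflicts with each other. All ties are broken in a fixed way.

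\begin{algorithm}[ht]
\caption{Separation by repeated cuts}\label{alg:main}
\KwIn{A point set $P$ and a budget $k$.}
\KwOut{Positions of $k$ lines.}
guess $v$, $E$, and the positions of the lines in $E$, and initialize the other lines\;
mark as settled exactly the strips with both lines in $E$\;
\While{there is an unsettled strip}{
  choose an unsettled strip $s$ \quad $\triangleright$ a \emph{visit} to $s$ begins\;
  \While{$s$ has a conflict with a settled strip}{
    among all such conflicts take $\{p,p'\}$, with settled strip $s'$, minimizing $\max\{p.x,p'.x\}$ if $s$ is a column and $\max\{p.y,p'.y\}$ if $s$ is a row\;
    guess whether a target line parallel to the lines of $s$ separates $p$ and $p'$\;
    \leIf{it does}{cut $s$ at $\{p,p'\}$}{cut $s'$ at $\{p,p'\}$}
    mark the successor of the strip just cut as unsettled\;
  }
  mark $s$ as settled\;
}
\Return the current positions of the non-boundary lines\;
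\end{algorithm}

The target separates every pair in at least one direction, so Lemma~\ref{lem:cut} applies to every cut. In particular, a strip with both lines in $E$ is always settled and always has its target interval.

\begin{lemma}\label{lem:correct}
Two settled strips never have a conflict. If the algorithm stops, the returned lines separate $P$.
\end{lemma}
\begin{proof}
Initially, the settled strips have their target intervals. A cut shrinks one strip and can enlarge only its successor, which becomes unsettled. A strip becomes settled only when it has no conflict with a settled strip. This proves the first claim.

Suppose that the returned lines do not separate $p$ and $p'$. Let $i$ be the first index with $u_i\ge p.x$. Then $p.x\in(u_{i-1},u_i]$. Neither line separates the two points, so $p'.x$ lies in this interval too. In the same way, some row contains both points. All strips are settled at the end, which contradicts the first claim.
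\end{proof}

\begin{lemma}\label{lem:count}
The algorithm makes at most $k(QL+1)^L$ cuts.
\end{lemma}
\begin{proof}
Consider a column $s=i$ whose end line is not exposed. An \emph{epoch} of $s$ is a maximal period during which $u_{i-1}$ does not change. We show that $s$ is cut at most $QL$ times per epoch.

At the start of an epoch, $s$ is unsettled, and it is not cut until it is visited. During the visit only $s$ and rows are cut, so $u_{i-1}$ stays fixed. Once $s$ is cut, the choice of a conflict with smallest right end ensures that no conflict with a settled row remains. Thus the visit cuts $s$ at most once. For the rest of the epoch $s$ is settled.

Let $C$ be its interval at the moment it becomes settled. By Lemma~\ref{lem:correct}, no row with both lines in $E$ is crowded in $C$. Since $u_{i-1}\in R_{i-1}$, Lemma~\ref{lem:net} shows that at most $Q-1$ rows are crowded in $C$. Let $Z$ be the set of points that have $x$-coordinate in $C$ and lie in the target interval of one of these rows. By~\eqref{eq:inv}, $C\subseteq(x_{i-1},x_{i^+}]$, which is a union of at most $L$ target columns. Each target cell has at most one point, so $|Z|\le(Q-1)L$.

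Every later cut of $s$ in this epoch happens during a visit to a row, at a pair that no horizontal target line separates. This pair lies in one target row, which is therefore crowded in $C$. Both points belong to $Z$, and the cut removes at least one of them from $s$ for the rest of the epoch. The epoch thus has at most $1+|Z|\le QL$ cuts of $s$.

Let $c_i$ be the number of moves of line $i$. Column $i$ has $c_{i-1}+1$ epochs, so $c_i+1\le(QL+1)(c_{i-1}+1)$. Exposed lines have $c_i=0$, and every $L$-th line is exposed. Hence $c_i\le(QL+1)^L$ for every line.
\end{proof}

\subparagraph{Analysis of the running time.}
Let $\lambda=\log\log k$ and $L=\lfloor\lambda/(8\log\lambda)\rfloor$. Then $Q=\fO(\lambda^2)$, so for large $k$,
\[(QL+1)^L\le\lambda^{4L}\le2^{\lambda/2}=\sqrt{\log k}.\]
We enumerate all guesses in depth-first order. A branch is abandoned if it tries to move an exposed line or to make more than $k\sqrt{\log k}$ cuts. There are at most $k+2$ more visits than cuts, so each branch takes polynomial time. We accept if some branch returns lines that separate $P$, which we check directly. By Lemmas~\ref{lem:net}--\ref{lem:count}, this happens for every positive instance.

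The initial guess has $\fO((k/L)\log k)$ bits. Each cut has $2(b+1)$ outcomes, so the cuts need $\fO(k\sqrt{\log k}\,\log\log k)$ bits in total. The first term dominates, and Theorem~\ref{thm:alg} follows.

\section{Lower bound in three dimensions}\label{sec:3d}

All our reductions pass through the following problem. A \emph{strip formula} has two sequences of variables $X_0,X_1,\dots$ and $Y_0,Y_1,\dots$ with values in $\{0,\dots,U-1\}$. A \emph{link} is a pair of consecutive variables of one sequence. A \emph{test} on the link $(X_{i-1},X_i)$ is a condition
\[X_{i-1}\le\alpha~\wedge~X_i\ge\beta,\qquad \alpha,\beta\in\{0,\dots,U-1\},\]
and tests on $Y$-links are analogous. Either half can be made trivial by taking $\alpha=U-1$ or $\beta=0$. There are two kinds of constraints.
\begin{itemize}
\item A link may be \emph{descending}: its first variable must be at least its second.
\item A \emph{clause} consists of a test on an $X$-link and a test on a $Y$-link. It forbids that both hold.
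\end{itemize}
The \emph{multiplicity} is the largest number of clauses on one pair of links. We build formulas from short chains of variables, which are concatenated without constraints on the joining links.

\begin{lemma}\label{lem:geo}
A strip formula with $K$ variables, $c$ clauses and multiplicity at most $\mu$, where $\mu\ge1$, can be converted in time polynomial in $K+U+c+\mu$ to an equivalent point separation instance in $\mathbb{R}^3$ with $\fO(KU+c+\mu)$ points and budget $\fO(K+U+\mu)$. If $\mu=1$, the instance is planar, and it can be two-colored to give an equivalent instance of optimal discretization.
\end{lemma}
\begin{proof}
First let $\mu=1$, and put $M=3U+1$. The \emph{frame} consists of the points $(-j,-M)$ and $(-M,-j)$ for $0\le j\le M$. It forces a line between any two consecutive integers of $[-M,0]$, in both directions.

Write $\langle t,\alpha\rangle=t(U+1)+\alpha$. On each axis, \emph{slot} $t$ is the interval $[\langle t,0\rangle,\langle t,U\rangle]$. The variable $X_i$ receives slots $3i,3i+1,3i+2$ of the $x$-axis. Everything we do for the $X_i$ is also done for the $Y_j$, with the axes exchanged. The budget is $2M$ plus the number of slots on both axes. A line at $\langle t,\xi\rangle+1/2$, for $0\le\xi<U$, gives slot $t$ the value $\xi_t=\xi$. If each slot contains one line and there are no lines between slots, then
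\begin{equation}\label{eq:test}
\langle t-1,\alpha+1\rangle\text{ and }\langle t,\beta\rangle\text{ are not separated}\iff \xi_{t-1}\le\alpha\text{ and }\xi_t\ge\beta.
\end{equation}

We add the following pairs of points.
\begin{enumerate}
\item For each slot $t$, a pair with $x$-coordinates $\langle t,0\rangle,\langle t,U\rangle$ and equal $y$-coordinates. It forces a line in the slot.
\item If slots $t-1,t$ belong to one variable, or to the two variables of a descending link, then for each $1\le\alpha<U$ a pair with $x$-coordinates $\langle t-1,\alpha\rangle,\langle t,\alpha\rangle$ and equal $y$-coordinates. By~\eqref{eq:test}, these pairs express $\xi_{t-1}\ge\xi_t$.
\item For a clause with thresholds $\alpha,\beta$ on $(X_{i-1},X_i)$ and $\alpha',\beta'$ on $(Y_{j-1},Y_j)$, the points $(\langle3i-1,\alpha+1\rangle,\langle3j-1,\alpha'+1\rangle)$ and $(\langle3i,\beta\rangle,\langle3j,\beta'\rangle)$.
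\end{enumerate}
For each $t$ there are at most $U$ pairs of the first two kinds. We number them by $j=0,1,\dots$ and give pair $j$ the $y$-coordinate $-(3j+(t\bmod3)+1)$.

A separating set within the budget has exactly one line in each slot and each gap of the frame, and no others. We may assume that its coordinates are half-integers. Set $X_i=\xi_{3i+1}$, so that $\xi_{3i}\ge X_i\ge\xi_{3i+2}$. Descending links are then respected. If a test holds on $(X_{i-1},X_i)$, it also holds on $(\xi_{3i-1},\xi_{3i})$. By~\eqref{eq:test}, a violated clause would leave its pair unseparated. Thus the formula is satisfied.

Conversely, given a satisfying assignment, take the frame lines and give all three slots of each variable its value. Every listed pair is separated. The frame lines isolate the frame points, and they separate from each other the quadrant $x,y\ge0$ and the various rows and columns that hold pairs of the first two kinds. Two pairs within one such row or column have indices $t$ that differ by at least three, so a whole slot lies between them. Since $\mu=1$, the same holds in some direction for any two clause pairs. Hence all points are separated.

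The first direction used only the listed pairs and neighboring frame points. For optimal discretization, color the frame alternately and give the two points of each pair different colors.

For general $\mu$, put clauses on the same pair of links into different planes $z=0,\dots,\mu-1$, and keep all other points in $z=0$. Add the points $(-M,-M,z)$ for $1\le z<\mu$ and increase the budget by $\mu-1$. These points force a plane between consecutive layers, and the argument above applies to each layer.
\end{proof}

We also use a standard branching rule, which goes back to Kleitman and Winston~\cite{KW}.

\begin{observation}\label{obs:sparse}
For $\Delta\ge1$, finding an independent set of a given size in a graph with $\eta$ vertices reduces to at most $(e\Delta)^{\eta/\Delta}$ such tasks on induced subgraphs of maximum degree below $\Delta$, in polynomial time per task.
\end{observation}
\begin{proof}
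While some vertex has degree at least $\Delta$, either delete it, or select it and delete it together with its neighbors. A branch is determined by its set of at most $\eta/\Delta$ selected vertices, and $\sum_{j\le\eta/\Delta}\binom{\eta}{j}\le(e\Delta)^{\eta/\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
Take an instance of $\kappa\times\kappa$ Clique, complement the graph, and make each row a clique. We now seek an independent set of size $\kappa$. Fix an integer $C\ge1$. Observation~\ref{obs:sparse} leaves $(eC\kappa)^{\kappa/C}$ graphs, each with at most $\kappa^2$ vertices and degrees below $C\kappa$. Consider one of them.

We first spread its edges evenly. Let $B\in[\kappa,2\kappa)$ be a power of two. Distribute the vertices to $B$ buckets by a $12$-wise independent uniform hash function from a family of polynomial size (truncated polynomials of degree at most $11$ over $\mathbb{F}_{B^2}$). Let $Z_{ij}$ count the ordered pairs of equal or adjacent vertices whose first vertex is in bucket $i$ and whose second is in bucket $j$. Then $\mathbb{E}Z_{ij}\le(C+1)\kappa$.

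Expand $\mathbb{E}(Z_{ij}-\mathbb{E}Z_{ij})^6$ as a sum over $6$-tuples of pairs. A term vanishes if one pair is vertex-disjoint from the other five. Otherwise the six pairs form a graph with $w\le12$ vertices and $d\le3$ components, and the term is $\fO(B^{-w})$ in absolute value. There are $\fO(\kappa^{2d}(C\kappa)^{w-d})$ such tuples, so the sum is $\fO_C(\kappa^3)$. By Markov's inequality, $Z_{ij}$ exceeds $U:=(C+2)\kappa$ with probability $\fO_C(\kappa^{-3})$. For large $\kappa$, some hash function therefore has $Z_{ij}\le U$ for all $i,j$, and we find it by trying them all. In particular, each bucket has at most $U$ vertices.

Guess how many solution vertices lie in each bucket, in $2^{\fO(\kappa)}$ ways. For each vertex to be chosen, create chains $X_0,\dots,X_3$ and $Y_0,\dots,Y_3$ with descending middle links. Enforce $X_1\le Y_2$ by forbidding, for each $0\le\beta<U-1$, the test $X_1\ge\beta+1$ on $(X_0,X_1)$ together with $Y_2\le\beta$ on $(Y_2,Y_3)$. Enforce $Y_1\le X_2$ symmetrically. These constraints say exactly that $X_1=X_2=Y_1=Y_2$. A test on either middle link can then check whether this common value lies in a given interval.

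Partition the domain into intervals, one for each vertex of the relevant bucket. For every two vertices to be chosen, forbid each equal or adjacent choice by one clause, placed on the middle $X$-link of the first and the middle $Y$-link of the second. The multiplicity is at most $U$, so Lemma~\ref{lem:geo} gives an instance in $\mathbb{R}^3$ with budget $\fO(C\kappa)$.

With the assumed algorithm, the total time is $\kappa^{\kappa/C+o(\kappa)}$ for every fixed $C$. Run the procedures for $C=1,\dots,\kappa$ in parallel, discard any that finds no suitable hash function, and stop at the first answer. This takes time $\kappa^{o(\kappa)}$.
\end{proof}

\section{Lower bound in the plane}\label{sec:plane}

The preceding proof pins a link to a single value by using many clauses on the same pair of links. To prove Theorem~\ref{thm:csp}, we must achieve this with multiplicity one. We describe the construction in terms of registers that gradually learn strings.

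\subsection{Machines}

Strings are over $\{0,1,2\}$, and $\epsilon$ is the empty string. We write $v\preceq z$ if $v$ is a prefix of $z$, and $v\prec z$ if it is a proper prefix.

A \emph{machine} of \emph{size} $N$, \emph{length} $m$ and \emph{depth} $r$ has $N$ registers of type $\tx$, $N$ registers of type $\ty$, and a set of \emph{rules}
\[(a,v)\to(b,i,w,w').\]
Here $a,b$ are registers of different types, $1\le i\le r$, the three strings have length at most $m$, $v\ne\epsilon$, and $w\preceq w'$.

A \emph{state} assigns to every register $a$ finite strings $s_0(a)\preceq\dots\preceq s_r(a)\prec s_*(a)$, of any lengths, such that for every rule,
\[v\preceq s_*(a)\ \text{ and }\ w\preceq s_{i-1}(b)\quad\Longrightarrow\quad w'\preceq s_i(b).\]
Note that $s_*(a)$ must be strictly longer than $s_r(a)$. This is what forces registers to make choices. A \emph{run} assigns to every register a string $z_a$ of length $m$ such that, for every rule, $v\preceq z_a$ and $w\preceq z_b$ imply $w'\preceq z_b$. Every run gives a state, with $s_i(a)=z_a$ for all $i$ and $s_*(a)=z_a0$.

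\begin{lemma}\label{lem:reg}
A machine can be converted to a strip formula of multiplicity at most one, with $U=3^m$ and $2r+4$ variables per register. For each register $a$ and string $v$ with $1\le|v|\le m$ there is a test ``$a$ shows $v$'' on one of three \emph{central} links of $a$, and no clause uses two central links. Moreover:
\begin{enumerate}
\item Every satisfying assignment gives a state in which each register $a$ shows all nonempty prefixes of $s_*(a)$ of length at most $m$.
\item Every run gives a satisfying assignment in which $a$ shows $v$ if and only if $v\preceq z_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify values with ternary strings of length $m$. Let $\lo(w)$ and $\hi(w)$ be the smallest and largest values with prefix $w$. A register becomes a descending chain
\[A_0\ge\dots\ge A_r\ge Z_1\ge Z_2\ge B_r\ge\dots\ge B_0\]
in the sequence of its type. Its central links $(A_r,Z_1)$, $(Z_1,Z_2)$, $(Z_2,B_r)$ are associated with the digits $2,1,0$, respectively. The test ``$a$ shows $v$'' is on the central link associated with the last digit of $v$, and has $\alpha=\hi(v)$ and $\beta=\lo(v)$. As the link is descending, the test holds exactly when both of its variables have prefix $v$.

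A rule $(a,v)\to(b,i,w,w')$ gives two clauses. They forbid ``$a$ shows $v$'' together with, respectively, the following tests on $b$:
\[A_{i-1}\le\hi(w)\wedge A_i\ge\hi(w')+1,\qquad\quad B_i\le\lo(w')-1\wedge B_{i-1}\ge\lo(w).\]
A clause with a threshold outside the domain is omitted. We only use machines satisfying condition (M1) below, which is part of the definition of a machine from here on. It implies that the multiplicity is at most one.

Given a satisfying assignment, let $s_i$ be the longest common prefix of $A_i$ and $B_i$. The intervals $[B_i,A_i]$ are nested, so $s_0\preceq\dots\preceq s_r$. If $|s_r|=m$, put $s_*=s_r0$. Otherwise, consider the digits following $s_r$ in $A_r,Z_1,Z_2,B_r$. They are non-increasing. If the digit of $Z_1$ is $2$, so is that of $A_r$. If the digit of $Z_2$ is $0$, so is that of $B_r$. In the remaining case both $Z_1$ and $Z_2$ have digit $1$. Thus the register shows $s_rd$ for some digit $d$, and we put $s_*=s_rd$. It also shows all nonempty prefixes of $s_r$. If the premises of a rule hold, its clauses force $\lo(w')\le B_i\le A_i\le\hi(w')$ in $b$, so $w'\preceq s_i(b)$. We have obtained a state.

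Given a run, set all variables of each register $a$ to $z_a$. Either of the two displayed tests then implies that $z_b$ has prefix $w$ but not $w'$. So no clause is violated.
\end{proof}

We now state the sparsity condition (M1) required of every machine, together with three further properties. A machine has \emph{rate} $\rho$ if it comes with a type-preserving permutation $\pi_z$ of its registers for each string $z$ of length $m$, and with a set $F$ of \emph{free pairs} $(a,v)$, where $a$ has type $\tx$ and $|v|<m$, such that (M2)--(M4) hold.
\begin{description}
\item[(M1)] For all registers $a,b$ and each digit $d$, there is at most one rule $(a,v)\to(b,\dots)$ in which $v$ ends with $d$.
\item[(M2)] For each register $a$, the map $z\mapsto\pi_z(a)$ is injective. In particular, $3^m\le N$.
\item[(M3)] In every state, $|s_1(a)|\ge m$ for all $a$. If $z_a$ denotes the first $m$ digits of $s_1(a)$, then $a\mapsto\pi_{z_a}(a)$ is a permutation.
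\item[(M4)] For every $\chi\colon F\to\{0,1,2\}$ there is a run in which at least $\rho Nm$ free pairs $(a,v)$ satisfy $v\prec z_a$, and all such free pairs satisfy $v\chi(a,v)\preceq z_a$.
\end{description}
Thus a machine forces all registers to commit to full strings, while a fraction $\rho$ of the digits in registers of type $\tx$ can be prescribed.

\begin{observation}\label{obs:base}
There is a machine of size $3$, length $1$, depth $1$ and rate $1/3$.
\end{observation}
\begin{proof}
Index the registers of each type by $\mathbb{Z}_3$, and let $\pi_d$ add $d$ to the index. For each of the two registers $a$ of index $0$, each register $b$ of the other type, and each digit $d$, take the rule $(a,d)\to(b,1,\epsilon,d)$. The only free pair is $(a_0,\epsilon)$, where $a_0$ has type $\tx$ and index $0$. Properties (M1) and (M2) are immediate. In any state, $s_*(a_0)$ has a first digit $d$. The rules put $d$ at the start of $s_1$ in all registers of type $\ty$, and then in all registers of type $\tx$. This gives (M3). Assigning the same digit to all registers is a run, which gives (M4).
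\end{proof}

The next lemma multiplies the length by $q$, while the depth grows only additively.

\begin{lemma}\label{lem:step}
Let $q\ge2$. From a machine $\mathcal{M}$ of size $N$, length $m$, depth $r$ and rate $\rho$, one can construct a machine of size $N'=2N(N+1)^{2q}$, length $qm$, depth $r+q-1$ and rate $\rho/2$, in time polynomial in $N'$.
\end{lemma}
\begin{proof}
Number the registers $c$ of each type in $\mathcal{M}$ by $\iota(c)\in\{1,\dots,N\}$. Let $\Gamma=\mathbb{Z}_{N+1}^{2q}$, with unit vectors $e_{t,\tau}$ for $1\le t\le q$ and $\tau\in\{\tx,\ty\}$. A \emph{place} is a pair $(\gamma,c)$, where $\gamma\in\Gamma$ and $c$ is a register of $\mathcal{M}$. Its type is that of $c$. For each place $a$, the new machine has a \emph{main register}, also called $a$, of the same type, and a \emph{helper} $\widehat a$ of the other type.

Each main register travels through the places, starting from its own. In step $t$, a string $z$ of length $m$ moves it from a place $(\gamma,c)$ of type $\tau$ to
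\[(\gamma+\iota(c')\,e_{t,\tau},\ c'),\qquad\text{where }c'=\pi_z(c).\]
For a string $f$ of length $tm$, with $0\le t\le q$, let $a\cdot f$ be the place reached from $a$ by using the $t$ consecutive blocks of $f$ in steps $1,\dots,t$. For fixed $f$, the map $a\mapsto a\cdot f$ is a permutation. Call the total change in the $\Gamma$-component the \emph{displacement}. Its nonzero coordinates list the numbers of the registers of $\mathcal{M}$ reached on the way. By (M2) for $\mathcal{M}$,
\begin{equation}\label{eq:disp}
\text{$a$ and the displacement determine $f$, including its length.}
\end{equation}

There are two kinds of rules. The first kind runs a copy of $\mathcal{M}$ on the main registers that have arrived at the same element of $\Gamma$. Let $0\le t<q$, let $(c,v)\to(c',i,w,w')$ be a rule of $\mathcal{M}$, and suppose that $a\cdot f=(\gamma,c)$ and $b\cdot f'=(\gamma,c')$, where $|f|=|f'|=tm$. In every such case we add the \emph{stage rule}
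\[(a,fv)\to(b,\,t+i,\,f'w,\,f'w').\]
The second kind copies the completed string back to level $1$. For each main register $a$ and string $z$ of length $qm$, we add the \emph{helper rules}
\[(a,z)\to(\widehat{a\cdot z},1,\epsilon,z)\qquad\text{and}\qquad(\widehat{a\cdot z},z)\to(a,1,\epsilon,z).\]
The new permutations are given by $\pi'_z(a)=a\cdot z$ and $\pi'_z(\widehat{a\cdot z})=\widehat a$. The new free pairs are all $(a,fv)$ such that $|f|\in\{0,m,\dots,(q-1)m\}$, $a\cdot f=(\gamma,c)$ for some $\gamma$, and $(c,v)$ is free in $\mathcal{M}$.

\emph{Properties (M1) and (M2).}
By~\eqref{eq:disp}, the places $a$ and $a\cdot z$ determine $z$. This proves (M2), and also (M1) for helper rules. In a stage rule, $a$ and $b$ have different types, so their displacements use disjoint coordinates. They arrive at the same $\gamma$, so the difference of their starting points determines both displacements. By~\eqref{eq:disp}, the pair $a,b$ determines $f,f'$, and hence $c,c'$. Now (M1) follows from (M1) for $\mathcal{M}$.

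\emph{Property (M3).}
Fix a state. We claim, for $t=0,\dots,q$, that each main register $a$ has $|s_t(a)|\ge tm$, and that $a\mapsto a\cdot f_a$ is a permutation, where $f_a$ consists of the first $tm$ digits of $s_t(a)$. This is trivial for $t=0$. Assume it for some $t<q$, and fix $\gamma$. For each register $c$ of $\mathcal{M}$ there is exactly one $a$ with $a\cdot f_a=(\gamma,c)$. Assign to $c$ the strings
\[s_t(a),\ \dots,\ s_{t+r}(a),\ s_*(a)\]
with the prefix $f_a$ removed. The stage rules say that this is a state of $\mathcal{M}$. By (M3) for $\mathcal{M}$, each of these $a$ has $|s_{t+1}(a)|\ge(t+1)m$, and the new blocks of $m$ digits induce a permutation of the registers of $\mathcal{M}$. This holds for every $\gamma$, and the subsequent shift in $\Gamma$ is a bijection of places. The claim follows for $t+1$.

For $t=q$ we obtain strings $z_a\prec s_*(a)$ of length $qm$. The first helper rule gives $z_a\preceq s_1(\widehat{a\cdot z_a})$, and then the second gives $z_a\preceq s_1(a)$. Since $a\mapsto a\cdot z_a$ is a permutation, this covers every helper exactly once, and the helpers are permuted by the inverse map.

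\emph{Property (M4).}
Given $\chi$, we build the strings of the main registers block by block. Suppose that prefixes $f_a$ of length $tm$ have been chosen and that $a\mapsto a\cdot f_a$ is a permutation. For each $\gamma$, apply (M4) in $\mathcal{M}$ to the function $(c,v)\mapsto\chi(a,f_av)$, where $a\cdot f_a=(\gamma,c)$. Append the resulting string of $c$ to $f_a$. A run gives a state, so (M3) for $\mathcal{M}$ shows that we again have a permutation. After $q$ blocks we have strings $z_a$, and we give $z_a$ also to the helper $\widehat{a\cdot z_a}$.

If the premises of a stage rule hold, then $f,f'$ are the chosen prefixes, and the conclusion follows from the corresponding run of $\mathcal{M}$. The first helper rule holds by construction. For the second, suppose that $\widehat{a\cdot z}$ holds $z$. It received this string from a main register $a'$ with $z_{a'}=z$ and $a'\cdot z=a\cdot z$. Hence $a'=a$, as required. We thus have a run, and it follows $\chi$. It meets at least $q|\Gamma|\cdot\rho Nm=(\rho/2)N'\cdot qm$ free pairs.
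\end{proof}

In a machine produced by Lemma~\ref{lem:step}, call the helper $\widehat{a\cdot z}$ the \emph{reader} of $(a,z)$. By the helper rules, in every state or run, the main register $a$ holds $z$ if and only if this reader holds $z$. By~\eqref{eq:disp}, $a$ and the reader together determine $z$.

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Let $\ell=\lceil\log_3D\rceil$, $J=\lceil\sqrt{\log(6\ell)}\,\rceil$ and $q=2^{J+1}$. Apply Lemma~\ref{lem:step} $J$ times to the machine of Observation~\ref{obs:base}. Each step has $N'+1\le(N+1)^{3q}$. The resulting machine $\mathcal{M}$ therefore satisfies
\[m=q^J,\qquad \rho=2^{-J}/3,\qquad r\le qJ=2^{\fO(J)},\qquad \log N\le2(3q)^J=\ell\cdot2^{\fO(J)}.\]
Also, $\rho m=2^{J^2}/3\ge2\ell$ and $D\le3^m\le N$.

\emph{Making the CSP sparse and bipartite.}
Form a graph on the $\nu D$ variable--value pairs. Join forbidden pairs, and join different values of the same variable. Solutions are the independent sets of size $\nu$. Observation~\ref{obs:sparse} with $\Delta=D^2$ gives $2^{\fO(\nu)}$ branches. In each, some variables are assigned and the others have restricted domains. We discard branches with an empty domain, and consider any other branch.

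Replace each remaining variable by a \emph{left} and a \emph{right} copy. Forbid each remaining edge between the left copy of either endpoint and the right copy of the other. This forces the two copies to agree, so satisfiability is preserved. From now on, \emph{variable} means one of these copies. Two variables are \emph{neighbors} if they have a forbidden pair. Each has at most $D^3\le N^3$ neighbors.

\emph{Grouping the variables.}
We partition each side into groups of size at most $N^2$, so that there is at most one pair of neighbors between any two groups. Insert the variables one at a time. When inserting $u$, avoid
\begin{enumerate}
\item the full groups, of which there are at most $\nu/N^2$;
\item the at most $N^6$ groups containing a variable that has a common neighbor with $u$;
\item the at most $N^8$ groups already joined, by a pair of neighbors, to a group containing a neighbor of $u$.
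\end{enumerate}
Suppose that two pairs of neighbors join the same two groups. If they share a variable, condition~2 was violated. Otherwise condition~3 was violated when the last of the four variables was inserted. Thus $\fO(\nu/N^2+N^8)$ groups suffice.

\emph{Assigning variables to registers.}
For each left group, repeat the following until all its variables are \emph{served}. Open a new copy of $\mathcal{M}$, and label its $N$ registers of type $\tx$ with unserved variables of the group, in a fixed way. Use distinct labels if at least $N$ variables are unserved. Guess a set of labeled main registers, called \emph{active}. It must have at least $\rho N/2$ members if at least $N$ variables are unserved, and exactly one member otherwise. The labels of the active registers become served. Right groups are treated in the same way, with the two types exchanged.

Each variable is now the label of exactly one active register. A group uses at most $2N/\rho+N$ copies of $\mathcal{M}$, so there are $\fO((\nu+N^{10})/\rho)$ registers in total.

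\emph{The formula.}
For each variable, fix a map from strings of length $\ell$ onto its domain. For a labeled register $a$ and a string $z$ of length $m$, call a digit of $z$ \emph{free} if $(a,v)$ is a free pair, where $v$ is the prefix preceding that digit. Take the first $\ell$ free digits, padding with zeros if there are fewer. Their image in the domain of the label of $a$ is the \emph{value} of $(a,z)$.

Apply Lemma~\ref{lem:reg} to all copies of $\mathcal{M}$. Let $a$ and $b$ be active registers on the left and right side, respectively. Whenever the values of $(a,z)$ and $(b,z')$ form a forbidden pair for their labels, add a clause forbidding that the reader of $(a,z)$ shows $z$ and the reader of $(b,z')$ shows $z'$.

These two readers have different types. They determine two groups, hence the unique pair of neighbors between these groups, hence $a$ and $b$, and finally $z$ and $z'$. No other clause uses two central links, so the multiplicity is at most one. Lemma~\ref{lem:geo} gives a planar instance with budget
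\[\fO\big(r(\nu+N^{10})/\rho\big)\le g\nu+D^g=k\]
for a suitable constant $c$. Active registers are guessed with one bit per register, so all instances are listed in time $2^{\fO(k)}$.

\emph{Correctness.}
A satisfying assignment of one of the formulas gives a state in every copy of $\mathcal{M}$. By (M3), each active register $a$ holds a full string $z_a$, and the reader of $(a,z_a)$ shows it. The added clauses ensure that the values of the pairs $(a,z_a)$ solve the CSP of that branch.

Conversely, fix a solution of the CSP in some branch, and choose for each variable a string of length $\ell$ encoding its value. We describe the correct guesses copy by copy. For a free pair $(a,v)$, let $j$ be the number of free pairs $(a,v')$ with $v'\preceq v$. Let $\chi(a,v)$ be the $j$-th digit of the string chosen for the label of $a$, or $0$ if $j>\ell$. In the run given by (M4), every register with at least $\ell$ free digits has the correct value. There are at least $\rho Nm$ free digits, all in main registers. Registers with fewer than $\ell$ of them account for at most $N\ell\le\rho Nm/2$. So at least $\rho N/2$ main registers have the correct value, and we choose the active registers among them.

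These runs give an assignment by Lemma~\ref{lem:reg}. In it, the reader of $(a,z)$ shows $z$ only if $z=z_a$. Hence no added clause is violated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:csp}]
If $\log D\le\log^\delta\nu$, then $g=(\log\nu)^{o(1)}$, and $D^g\le\nu$ for large $\nu$. Thus $k=\nu(\log\nu)^{o(1)}$, and the first claim follows from Theorem~\ref{thm:csp}. For the second, choose $\theta<\delta<1$, and split the vertices of an $\eta$-vertex graph into groups of $\lfloor\frac14\log^\delta\eta\rfloor$ vertices, with one possibly smaller group. Taking one variable per group turns $3$-coloring into a binary CSP with $\nu=\fO(\eta/\log^\delta\eta)$ and, for large $\eta$, $D\le2^{\log^\delta\nu}$. It is solved in time $2^{o(\eta)}$, which contradicts ETH~\cite{IPZ}.
\end{proof}

\section{Dependence on the number of points}\label{sec:n}

We use the following consequence of the sparsification lemma~\cite{IPZ}: if $3$-SAT is subexponential in the number of variables plus clauses, then for every fixed $w$, $w$-SAT is subexponential in the number of variables. The first half of the next proof is a linear-size reduction from $3$-SAT, which may also be implicit in earlier NP-hardness proofs such as~\cite{CDKW}.

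\begin{proof}[Proof of Theorem~\ref{thm:n}]
Given a $3$-CNF formula, we build a strip formula with $U=2$. A Boolean variable becomes a chain $Y_0,Y_1,Y_2$, whose two links can test $Y_1\ge1$ and $Y_1\le0$. A disjunction of three literals becomes a chain $X_0,\dots,X_3$, whose three links carry the tests
\[X_1\ge1,\qquad X_1\le0\wedge X_2\ge1,\qquad X_2\le0.\]
At least one of them holds, and each can be the only one that holds. For $j=1,2,3$, forbid that the $j$-th test holds while the $j$-th literal is false. This preserves satisfiability and has multiplicity one. Lemma~\ref{lem:geo} gives instances of both problems with linearly many points. So if either problem is subexponential, ETH fails.

Conversely, suppose that ETH fails, and fix $w$. Take one Boolean variable for each of the at most $2n$ essentially different lines. Split the lines of each orientation into blocks of $w$ consecutive lines, the last possibly shorter. Guess the number of solution lines in each block, with total at most $k$, in at most $(w+1)^{2n/w+2}$ ways. Each count is enforced by disjunctions of width at most $w$.

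The lines separating a given pair of points form one interval in each orientation. If one of these intervals contains a whole block with positive count, the pair is separated. Otherwise, only lines in the at most four partly covered blocks can separate it, and this is a disjunction of width at most $4w$. Solving the resulting $4w$-SAT instances takes total time $\fO((w+1)^{2n/w}2^{\varepsilon n})$ for any $\varepsilon>0$. Since $w$ can be arbitrarily large, both problems are subexponential.
\end{proof}

\section{Conclusions}

The precise exponent for point separation remains open. Theorem~\ref{thm:alg} divides $k\log k$ by $\log\log k/\log\log\log k$, a gain that is only of asymptotic interest. The reduction of Theorem~\ref{thm:csp} leaves room for a divisor of $2^{\fO(\sqrt{\log\log k})}$. Its loss comes from the constant-factor overhead in each application of Lemma~\ref{lem:step}, and it would be interesting to know whether an algorithm can exploit this overhead.

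It would also be desirable to base the planar lower bound on $k\times k$ Clique or on $\mathrm{FPT}\ne W[1]$. One difficulty is that a planar instance has only $\fO(k^2\log k)$ bits, far fewer than an instance of $k\times k$ Clique.

\end{document}
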